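# One-Step Superlinear Convergence of a Perturbed Reduced BFGS Method with One Linearization per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert (1993) studied a reduced BFGS method for equality constrained optimization that eventually linearizes the constraints once per iteration. He proved that if its iterates converge to a regular point satisfying the second order sufficient conditions, they do so q-superlinearly in two steps. We show by an example that one step is not enough for that method. We then give a modified method, with the same asymptotic number of evaluations per iteration, whose iterates converge q-superlinearly in one step. The smoothness assumptions are unchanged and the initial matrix is any symmetric positive definite matrix. Convergence is no longer assumed: it suffices that the multiplier estimates be bounded and that such a point be a cluster point. The main modification adds a vanishing multiple of the last secant displacement to the tangent step. Under the same hypotheses, a variant using one more evaluation of the objective and of the constraints also has r-order greater than one. With a second restoration step, this variant converges q-quadratically in $n-m$ steps, for $n$ variables and $m$ constraints.

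**Key words:** BFGS formula, equality constrained optimization, reduced quasi-Newton method, superlinear convergence, tangential convergence, update criterion.

**AMS Subject Classification:** 65K05, 90C30, 90C53.

## 1 Introduction

We are concerned with the problem

$$\min f(x),\qquad c(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is open, $f:\Omega\to\mathbb R$ and $c:\Omega\to\mathbb R^m$ are continuously differentiable, and $m<n$. The Jacobian $A(x)$ of $c$ is assumed to have full row rank on $\Omega$. Let $A^-(x)$ be a right inverse of $A(x)$, and let the columns of $Z^-(x)$ form a basis of the null space of $A(x)$. The reduced gradient and the multiplier estimate are

$$g(x)=Z^-(x)^\top\nabla f(x),\qquad \lambda(x)=-A^-(x)^\top\nabla f(x).$$

A *linearization* is the computation of $\nabla f$, $A$, $A^-$ and $Z^-$ at one point. A point $x_*$ is *stationary* if $c(x_*)=0$ and $g(x_*)=0$. A subscript $*$ indicates a value at $x_*$. With $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$ and $L_*=\nabla^2_{xx}\ell(x_*,\lambda_*)$, the reduced Hessian is $B_*=(Z_*^-)^\top L_*Z_*^-$.

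Reduced quasi-Newton methods keep only an approximation $B_k$ of $B_*$, a matrix of order $n-m$. The local iteration of Coleman and Conn [9] is

$$x_{k+1}=y_k+Z^-(y_k)u_k,\qquad y_{k+1}=x_{k+1}-A^-(y_k)c(x_{k+1}), \tag{1.2}$$

with $u_k=-B_k^{-1}g(y_k)$. Derivatives are computed only at the iterates $y_k$.

Gilbert [12] globalized (1.2) with a piecewise line-search, and updated $B_k$ by the BFGS formula subject to an update criterion. His Theorem 3.2 assumes that the iterates and the intermediate points of the search converge to a stationary point with $B_*$ positive definite. It states that the matrices and their inverses are bounded and that the step (1.2) is eventually accepted. It also states that the auxiliary points $x_k$ converge q-superlinearly, and that the iterates $y_k$ converge q-superlinearly *in two steps*.

The reason for the two steps appears in the expansion

$$g(y_{k+1})=\big(g(y_k)+B_*u_k\big)-(Z_*^-)^\top L_*A_*^-\,c(y_k)+O(\|y_k-x_*\|^2).$$

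The BFGS update makes the first term small. The second involves a block of $L_*$ that a reduced method does not approximate. This term is harmless as long as $c(y_k)$ is negligible compared with $g(y_k)$. However, a step may happen to cancel the reduced gradient almost exactly. The next step may then fail to be superlinear, and it gives no usable information on $B_*$.

Our remedy is to prevent such cancellations. Suppose that $B_k$ satisfies a secant equation along a direction $w$. Then $B_kw$ is close to $B_*w$, with an error of known order. Since both matrices are symmetric, the component $w^\top g(y_{k+1})$ can be predicted before $y_{k+1}$ is computed. A shift of $u_k$ along $w$ that exceeds the prediction error keeps this component from being too small. The shift is negligible compared with $u_k$ and requires no evaluation.

Under the assumptions on $x_*$ made in [12], we obtain the following results (Theorem 3.2). Convergence of the iterates is replaced by the weaker hypothesis that $x_*$ is a cluster point and $\{\lambda(y_k)\}$ is bounded.

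1. The iterates $y_k$ converge q-superlinearly *in one step*, and the other conclusions of [12] are retained. Every iteration uses exactly one linearization. Eventually it uses one value of $f$ and two values of $c$, as in [12].
2. With one more value of $f$ and of $c$ per iteration, we also have $\|y_{k+n-m}-x_*\|=O(\|y_k-x_*\|\,\|y_{k-1}-x_*\|)$. With a further value of $c$, the right-hand side becomes $O(\|y_k-x_*\|^2)$.

These results concern a modified algorithm. Some modification is necessary, since the first one is false for the algorithm of [12] (Proposition 3.15). We also replace the piecewise line-search by backtracking and a curvature test, so updates may be skipped far from a solution. All rates are asymptotic, and we make no claim about numerical performance.

Let us compare with other work. Byrd [4] and Yuan [18] showed that reduced methods can fail to be q-superlinear in one step even with accurate reduced Hessians. The better behavior of the points $x_k$ is analyzed by Byrd [5]. Byrd and Nocedal [7] allow an arbitrary initial matrix but linearize twice per iteration. Xie and Byrd [17] linearize once and prove global and r-linear convergence.

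The one-step results we know for the iterates themselves need additional information or hypotheses. Gabay [10] keeps the iterates exactly feasible. Nocedal and Overton [15] update an $(n-m)\times n$ matrix that must be accurate initially. Biegler, Nocedal and Schmid [1] estimate the missing block and use additional gradient evaluations at some iterations. Byrd, Tapia and Zhang [8] use a matrix of order $n$ and a parameter that must exceed an unknown threshold. It is also known that one-step convergence follows if the iterates are *assumed* to approach the solution tangentially; see Boggs and Tolle [2]. Our algorithm enforces such an approach, unless the convergence already has q-order at least $8/5$.

Regarding rates, Jin and Yu [13] recently proved explicit bounds of the form $(C/k)^k$ for convex problems with linear constraints. Without constraints, $n$-step quadratic convergence with exact or nearly exact line-searches goes back to Burmeister [3] and Stoer [16], and doubly exponential convergence of a BFGS variant is proved in [19].

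Several ingredients are borrowed. Update criteria are due to Nocedal and Overton [15] and Gilbert [11]. The curvature test follows the cautious update of Li and Fukushima [14]. The matrices are controlled with the results of Byrd and Nocedal [6], along the lines of [7, 12]. Section 3.5 adapts the classical conjugacy argument underlying [3, 16]. The new ingredient is the shift and the proof that it keeps the iterates tangential (Lemmas 3.11 and 3.12).

Section 2 presents the algorithm and a global convergence property. Section 3 states the main theorem, proves it, and ends with the example.

## 2 The algorithm

### 2.1 Some notation

The norms on $\mathbb R^n$ and $\mathbb R^{n-m}$ are Euclidean. The norm on $\mathbb R^m$ is arbitrary, and its dual is $\|\cdot\|_D$. We set

$$\varepsilon(y)=\|g(y)\|+\|c(y)\|,\qquad \pi(y)=\|g(y)\|^2+\|c(y)\|,\qquad \Theta_\sigma(y)=f(y)+\sigma\|c(y)\|.$$

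We write $g_k,c_k,\lambda_k,\varepsilon_k,\pi_k$ for the values at $y_k$. When $g_k\neq0$, we set

$$\eta_k=\pi_k/\|g_k\|.$$

We also use the norm $|v|_k=(v^\top B_kv)^{1/2}$. The set of iterations at which the matrix is updated is $\mathcal K$. The notation $a\sim b$ means that $a=O(b)$ and $b=O(a)$. The letter $C$ denotes a positive constant independent of $k$, which may change from line to line.

### 2.2 Description of the algorithm

Fix $\omega\in(0,1/2)$, positive constants $\bar\sigma,\mu_0,\mu_1,\mu_2$, and a number $p\in\{1,2\}$ of restoration steps. Iteration $k$ starts with a nonstationary point $y_k\in\Omega$, a symmetric positive definite matrix $B_k$, and an integer $M_k\ge0$.

**The tangent step.** If $g_k=0$, set $u_k=0$, $\tau_k=1$ and $t_k=0$. Otherwise, let

$$q_k=-B_k^{-1}g_k,\qquad \nu_k=|q_k|_k=(-g_k^\top q_k)^{1/2}, \tag{2.1}$$

and

$$u_k=\frac{q_k+\rho_k\nu_kw_k}{\kappa_k},\qquad \rho_k=\min\Big(\tfrac12,\ \bar\eta_k^{1/2},\ M_k\bar\eta_k\Big). \tag{2.2}$$

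The quantities $\kappa_k$, $w_k$ and $\bar\eta_k$ are given by one of two rules, the same throughout the run.

*Rule A (no additional evaluation).* Let $j$ be the last index in $\mathcal K$ before $k$, and let $(\gamma_j,\delta_j)$ be the pair used in that update. Set

$$\kappa_k=1,\qquad w_k=\delta_j/(\gamma_j^\top\delta_j)^{1/2},\qquad \bar\eta_k=\eta_k+\eta_j.$$

If there is no such $j$, set $\kappa_k=1$, $w_k=0$ and $\bar\eta_k=\eta_k$.

*Rule B (one additional evaluation of $f$ and $c$).* Set $w_k=-q_k/\nu_k$ and $\bar\eta_k=\eta_k$, so that $u_k=(1-\rho_k)q_k/\kappa_k$. Let $\kappa_k$ be the projection onto $[1/2,2]$ of

$$\frac{2}{\nu_k^2}\Big(\ell\big(y_k+Z^-(y_k)q_k,\lambda_k\big)-\ell(y_k,\lambda_k)+\nu_k^2\Big). \tag{2.3}$$

If $y_k+Z^-(y_k)q_k\notin\Omega$, take $\kappa_k=1$. Near a solution, and when an update follows, this rule stops slightly short of the minimizer of a quadratic interpolant.

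Under Rule A we have $B_k\delta_j=\gamma_j$. Hence $|w_k|_k=1$ under both rules, unless $w_k=0$. Since $|g_k^\top w_k|\le\nu_k$, we get

$$\nu_k/4\le|u_k|_k\le3\nu_k,\qquad -g_k^\top u_k\ge\nu_k^2/4. \tag{2.4}$$

The tangent step is

$$t_k=\tau_kZ^-(y_k)u_k,\qquad \tau_k=\min\big(1,\ \mu_0\|g_k\|^{1/2}/\|u_k\|\big). \tag{2.5}$$

The factor $\tau_k$ prevents a poor matrix from producing a long step near a solution.

**The search.** If $\sigma_{k-1}\ge\|\lambda_k\|_D+\bar\sigma$, set $\sigma_k=\sigma_{k-1}$. Otherwise, set $\sigma_k=\|\lambda_k\|_D+2\bar\sigma$. Each change increases the parameter by at least $\bar\sigma$. Therefore $\sigma_k$ is eventually constant when $\{\lambda_k\}$ is bounded.

The directional derivative of $\Theta_{\sigma_k}$ at $y_k$ along $d_k=t_k-A^-(y_k)c_k$ is $-\Delta_k$, where

$$\Delta_k=-\tau_kg_k^\top u_k-\lambda_k^\top c_k+\sigma_k\|c_k\|\ \ge\ -\tau_kg_k^\top u_k+\bar\sigma\|c_k\|>0. \tag{2.6}$$

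The next iterate must satisfy

$$y_{k+1}\in\Omega,\qquad \Theta_{\sigma_k}(y_{k+1})\le\Theta_{\sigma_k}(y_k)-\omega\alpha_k\Delta_k. \tag{2.7}$$

Let $x_{k+1}=y_k+t_k$. Let $\hat y_k$ be obtained from $x_{k+1}$ by $p$ applications of the restoration map

$$x\mapsto x-A^-(y_k)c(x). \tag{2.8}$$

If $\hat y_k$ is defined and (2.7) holds with $y_{k+1}=\hat y_k$ and $\alpha_k=1$, we make this choice. Otherwise $y_{k+1}=y_k+\alpha_kd_k$, where $\alpha_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which (2.7) holds. Such a number exists because $\Delta_k>0$. The step is called *ideal* if $\tau_k=1$ and $\hat y_k$ is accepted.

**The update.** Set $\gamma_k=g_{k+1}-g_k$ and $\delta_k=\alpha_k\tau_ku_k$. The index $k$ belongs to $\mathcal K$ if and only if

$$\|c_k\|\le\mu_1\|g_k\|^{1/4}\|t_k\| \tag{2.9}$$

and

$$\gamma_k^\top\delta_k\ge\mu_2\min(1,\varepsilon_k)\big(\|\gamma_k\|^2+\|\delta_k\|^2\big). \tag{2.10}$$

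As $y_k$ is not stationary, (2.9) implies $g_k\ne0$ and $\delta_k\neq0$. Then (2.10) gives $\gamma_k^\top\delta_k>0$. For $k\in\mathcal K$, the new matrix

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^\top B_k}{\delta_k^\top B_k\delta_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top\delta_k} \tag{2.11}$$

is therefore positive definite. For $k\notin\mathcal K$, we keep $B_{k+1}=B_k$.

Finally, $M_k$ counts the cancellations observed so far:

$$M_{k+1}=\begin{cases}M_k+1&\text{if }k\in\mathcal K\text{ and }\|g_{k+1}\|<\pi_k,\\ M_k&\text{otherwise.}\end{cases} \tag{2.12}$$

### 2.3 Concise statement of the algorithm

Choose $y_1\in\Omega$ and a symmetric positive definite matrix $B_1$. Set $M_1=0$ and $\sigma_0=0$, and linearize at $y_1$.

ITERATION $k$:

1. Stop if $\varepsilon_k=0$.
2. Determine $\sigma_k$.
3. Compute $t_k$ by (2.2) and (2.5), using Rule A or Rule B.
4. Try $\hat y_k$. If it is not accepted, backtrack along $d_k$ until (2.7) holds.
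5. Linearize at $y_{k+1}$.
6. Update the matrix by (2.11) if (2.9) and (2.10) hold.
7. Update the counter by (2.12).

Only Step 5 computes derivatives. An iteration with an ideal step costs at most the following.

| Method | Linearizations | Values of $f$ | Values of $c$ |
|---|---|---|---|
| Algorithm of [12] | 1 | 1 | 2 |
| Rule A, $p=1$ | 1 | 1 | 2 |
| Rule B, $p=1$ | 1 | 2 | 3 |
| Rule B, $p=2$ | 1 | 2 | 4 |

### 2.4 Global convergence

The only results on the BFGS formula that we quote are Theorems 2.1 and 3.2 of Byrd and Nocedal [6]. We shall apply them to the subsequence $\mathcal K$.

**Lemma 2.1.** *Let $\{B_i\}_{i\ge1}$ be generated by (2.11) from a symmetric positive definite matrix and pairs with $\gamma_i^\top\delta_i>0$.*

*(i) If $\|\gamma_i\|^2+\|\delta_i\|^2\le C\gamma_i^\top\delta_i$ for all $i$, there is $\beta>0$ such that, for every $j$, at least half of the indices $i\le j$ satisfy $\delta_i^\top B_i\delta_i\ge\beta\|\delta_i\|^2$ and $\|B_i\delta_i\|\le\|\delta_i\|/\beta$.*

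*(ii) If $\sum_i\|\gamma_i-B_*\delta_i\|/\|\delta_i\|<\infty$ for a symmetric positive definite matrix $B_*$, then $\{B_i\}$ and $\{B_i^{-1}\}$ are bounded and $(B_i-B_*)\delta_i=o(\|\delta_i\|)$.*

Given $\Gamma>0$, we call iteration $k$ *$\Gamma$-good* if

$$\|u_k\|\le\Gamma\|g_k\|\quad\text{and}\quad -g_k^\top u_k\ge\|g_k\|^2/\Gamma.$$

Under Rule A, $u_k$ is not parallel to the quasi-Newton direction, so we must check that Lemma 2.1 still provides good iterations.

**Lemma 2.2.** *(i) If $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, there is $\Gamma$ such that all iterations are $\Gamma$-good.*

*(ii) Suppose that $\mathcal K$ is infinite and that $\|\gamma_k\|^2+\|\delta_k\|^2\le C\gamma_k^\top\delta_k$ for $k\in\mathcal K$. Then there is $\Gamma$ such that, for every $j$, at least half of the first $j$ elements of $\mathcal K$ are $\Gamma$-good.*

**Proof.** An iteration with $g_k=0$ is good for every $\Gamma$. For the others, by (2.4), it suffices to show that $\|u_k\|\sim\nu_k\sim\|g_k\|$. This is immediate in case (i).

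In case (ii), consider the indices given by Lemma 2.1 (i). Since $\delta_k$ is a positive multiple of $u_k$, they satisfy $\|u_k\|\sim|u_k|_k\sim\nu_k$ and $B_ku_k=O(\nu_k)$. From $\nu_k^2/4\le\|g_k\|\|u_k\|$ we get $\nu_k=O(\|g_k\|)$.

Conversely, Rule B gives $\|g_k\|\le4\|B_ku_k\|$. Rule A gives $g_k=-B_ku_k+\rho_k\nu_kB_kw_k$, where $w_k=0$ or $\|B_kw_k\|^2=\|\gamma_j\|^2/\gamma_j^\top\delta_j\le C$. In both cases $g_k=O(\nu_k)$. □

**Proposition 2.3.** *Suppose that the algorithm generates an infinite sequence in a compact subset of $\Omega$ on which $A^-$ and $Z^-$ are continuous. Then $\{\lambda_k\}$ is bounded and $\{y_k\}$ has a stationary cluster point.*

**Proof.** The multipliers are bounded by continuity, so $\sigma_k=\sigma$ for large $k$. Suppose that $\inf_k\varepsilon_k>0$. Then there are infinitely many $\Gamma$-good iterations for some $\Gamma$. This follows from Lemma 2.2 (i) if $\mathcal K$ is finite, and from (2.10) and Lemma 2.2 (ii) otherwise.

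On these iterations, $d_k$ is bounded, and $\tau_k$ and $\Delta_k$ are bounded away from zero. The maps $\nabla f$ and $A$ are uniformly continuous on a compact neighborhood of the iterates in $\Omega$. Hence

$$\Theta_\sigma(y_k+\alpha d_k)=\Theta_\sigma(y_k)-\alpha\Delta_k+o(\alpha)\quad\text{as }\alpha\downarrow0,$$

uniformly over these iterations, and their step-sizes are bounded away from zero. By (2.7), $\Theta_\sigma(y_k)\to-\infty$, which is impossible on a compact set. Thus $\liminf\varepsilon_k=0$, and the result follows by compactness. □

## 3 Superlinear convergence of the algorithm

### 3.1 Hypotheses and result

We use the local assumptions of [12].

**Assumptions 3.1.** *The point $x_*$ is stationary and $B_*$ is positive definite. On an open convex neighborhood $\Omega_0\subset\Omega$ of $x_*$, the functions $f$ and $c$ are twice differentiable, $A^-$ and $Z^-$ are Lipschitz continuous, and $g$ has a Lipschitz continuous derivative.*

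We write $e_k=\|y_k-x_*\|$ and $\bar n=n-m$.

**Theorem 3.2.** *Let Assumptions 3.1 hold. Suppose that the algorithm, with either rule and $p\in\{1,2\}$, generates an infinite sequence $\{y_k\}$ having $x_*$ as a cluster point, and that $\{\lambda_k\}$ is bounded. Then $y_k\to x_*$ and:*

*(i) the sequences $\{B_k\}$, $\{B_k^{-1}\}$ and $\{M_k\}$ are bounded, and $\mathcal K$ either is finite or contains all large indices;*

*(ii) the step is ideal for all large $k$;*

*(iii) the iterates converge q-superlinearly in one step: $e_{k+1}=o(e_k)$;*

*(iv) the sequence $\{x_k\}$ converges q-superlinearly to $x_*$;*

*(v) with Rule B, $e_{k+\bar n}=O(e_ke_{k-1})$, and if moreover $p=2$, then $e_{k+\bar n}=O(e_k^2)$.*

The hypotheses on the sequence hold in particular when $y_k\to x_*$. They can also be guaranteed by the choice of the starting point alone.

**Corollary 3.3.** *Under Assumptions 3.1, there is a neighborhood $V$ of $x_*$, independent of $B_1$, such that a run with $y_1\in V$ either stops at $x_*$ or satisfies the conclusions of Theorem 3.2.*

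Point (v) implies an r-order at least equal to the root $\theta>1$ of $\theta^{\bar n+1}=\theta+1$. Indeed, for a suitable $C$, the numbers $a_k=-\log(Ce_k)$ eventually satisfy $a_k\ge1$ and $a_{k+\bar n}\ge a_k+a_{k-1}$. By induction, $a_k/\theta^k$ is bounded away from zero for large $k$. Along such a run, Rule B therefore reaches an error $\epsilon$ after $O(\log\log(1/\epsilon))$ linearizations as $\epsilon\to0$.

We first prove convergence and bound the matrices (Section 3.2), and then show that the ideal step is accepted (Section 3.3). The effect of the shift is analyzed in Section 3.4, and point (v) is proved in Section 3.5.

### 3.2 Convergence and boundedness of the matrices

The first lemma collects expansions that do not depend on the algorithm. Its last point is a variant of [7, Lemma 4.2].

**Lemma 3.4.** *Let Assumptions 3.1 hold. For $y\in\mathbb R^n$, $u\in\mathbb R^{\bar n}$ and $r\in\mathbb R^n$, set $t=Z^-(y)u$, $E_0=\|y-x_*\|+\|u\|$ and $E=E_0+\|r\|$. The following estimates hold uniformly for small $E$.*

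*(a) $\varepsilon(y)\sim\|y-x_*\|$, and hence $\|y-x_*\|^2=O(\pi(y))$.*

*(b) $g(y+t+r)=g(y)+B_*u+O(E\|u\|+\|r\|)$.*

*(c) $\ell(y+t+r,\lambda(y))=\ell(y,\lambda(y))+g(y)^\top u+\frac12u^\top B_*u+O\big(E(\|u\|^2+\|r\|)\big)$.*

*(d) If $\hat y$ is obtained from $x=y+t$ by $p$ restoration steps with the matrix $A^-(y)$, then*

$$c(x)=c(y)+O(\|u\|^2),\qquad \hat y-x=O(\|c(x)\|),\qquad c(\hat y)=O(E_0^p\|c(x)\|).$$

*(e) For fixed $\sigma>\|\lambda_*\|_D$, we have $\Theta_\sigma(y)-\Theta_\sigma(x_*)\ge0$, and this difference is $\sim\pi(y)$.*

**Proof.** The matrix $(A^-\ \ Z^-)$ is invertible. The first block row of its inverse is $A$; call the second $Z$. Then $A$ and $Z$ are Lipschitz continuous near $x_*$, $ZZ^-=I$, and

$$\nabla f=Z^\top g-A^\top\lambda. \tag{3.1}$$

In particular $\nabla_x\ell(x_*,\lambda_*)=0$. Since $g=(Z^-)^\top\nabla_x\ell(\cdot,\lambda_*)$, we get $g'(x_*)=(Z_*^-)^\top L_*$, so $g'(x_*)Z_*^-=B_*$. Also $\lambda(y)-\lambda_*=O(\|y-x_*\|)$, because $\nabla f$ is differentiable at $x_*$.

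(a) The Jacobian of $(c,g)$ at $x_*$ is nonsingular. Indeed, a vector in its kernel has the form $Z_*^-v$ with $B_*v=0$.

(b) The increment of $g$ is $g'(x_*)(t+r)+O(E\|t+r\|)$, and $g'(x_*)t=B_*u+O(E\|u\|)$.

(c) For $z$ within $O(E)$ of $x_*$, (3.1) gives

$$\nabla_x\ell(z,\lambda(y))=Z(z)^\top g(z)+A(z)^\top\big(\lambda(y)-\lambda(z)\big),$$

where $g(z)$ and $\lambda(y)-\lambda(z)$ are $O(E)$. The displacement $r$ therefore contributes $O(E\|r\|)$. For $z=y+st$ with $s\in[0,1]$, we have $Z(z)t=u+O(\|u\|^2)$ and $A(z)t=O(\|u\|^2)$. With (b), this gives

$$\nabla_x\ell(z,\lambda(y))^\top t=g(z)^\top u+O(E\|u\|^2)=g(y)^\top u+s\,u^\top B_*u+O(E\|u\|^2).$$

It remains to integrate over $s$.

(d) The first estimate follows from $A(y)t=0$. A restoration step $x'=x-A^-(y)c(x)$ has length $O(\|c(x)\|)$ and satisfies

$$c(x')=\int_0^1\big(A(x+s(x'-x))-A(y)\big)(x'-x)\,ds=O(E_0\|c(x)\|).$$

Apply this $p$ times.

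(e) Let $h=y-x_*=Z_*^-Z_*h+A_*^-A_*h$. We have $A_*h=c(y)+O(\|h\|^2)=O(\pi(y))$, and thus $g(y)=B_*Z_*h+O(\pi(y))$. It follows that $h=Z_*^-B_*^{-1}g(y)+O(\pi(y))$. The second order expansion of $\ell(\cdot,\lambda_*)$ at $x_*$ now yields

$$\Theta_\sigma(y)-\Theta_\sigma(x_*)=\tfrac12g(y)^\top B_*^{-1}g(y)+\sigma\|c(y)\|-\lambda_*^\top c(y)+o(\pi(y)),$$

which proves the claim. □

The next lemma shows that the cluster point captures the whole sequence.

**Lemma 3.5.** *Under the hypotheses of Theorem 3.2, $y_k\to x_*$. For large $k$, $\sigma_k$ has a constant value $\sigma$, the numbers $\Phi_k=\Theta_\sigma(y_k)-\Theta_\sigma(x_*)$ are positive and decreasing, and $\Phi_k\sim\pi_k$.*

**Proof.** The parameter is eventually constant because $\{\lambda_k\}$ is bounded. Since $x_*$ is a cluster point, $\sigma\ge\|\lambda_*\|_D+\bar\sigma$. By (2.7), $\Phi_k$ eventually decreases. It tends to zero along a subsequence, so $\Phi_k\to0$.

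By Lemma 3.4 (a) and (e), there is a closed ball $U\subset\Omega_0$ centered at $x_*$ on which

$$\|y-x_*\|^2\le C\big(\Theta_\sigma(y)-\Theta_\sigma(x_*)\big). \tag{3.2}$$

By (2.5) and Lemma 3.4 (d), $\|y_{k+1}-y_k\|\le C\varepsilon_k^{1/2}$ when $y_k$ is near $x_*$, whatever $B_k$ and $\sigma_k$ may be. Hence there is a concentric ball $U'\subset U$ such that $y_k\in U'$ implies $y_{k+1}\in U$. For large $k$, (3.2) and $\Phi_{k+1}\to0$ then give $y_{k+1}\in U'$.

The sequence visits $U'$ infinitely often, so it eventually stays there. By (3.2) it converges to $x_*$, and Lemma 3.4 (e) gives $\Phi_k\sim\pi_k$. □

**Proof of Corollary 3.3, given Theorem 3.2.** Choose $U$ so that (3.2) holds for $\sigma=\|\lambda_*\|_D+\bar\sigma$, and hence for all larger $\sigma$. Shrink it so that $x_*$ is its only stationary point and $\|\lambda(\cdot)\|_D$ varies on it by at most $\bar\sigma$. Choose $U'$ as above.

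While the iterates stay in $U$, the penalty parameter keeps the value $\sigma_1=\|\lambda_1\|_D+2\bar\sigma$. If $y_1$ is close enough to $x_*$, (3.2) shows that every $y\in U$ with $\Theta_{\sigma_1}(y)\le\Theta_{\sigma_1}(y_1)$ lies in $U'$. By induction, all iterates lie in $U'$. If the run is infinite, Proposition 2.3 supplies the hypotheses of the theorem. □

We now estimate the error in the pairs. No bound on the matrices is needed for this.

**Lemma 3.6.** *Under the hypotheses of Theorem 3.2, every large $k$ satisfying (2.9) belongs to $\mathcal K$, and for these indices*

$$\gamma_k-B_*\delta_k=O(\varepsilon_k^{1/4}\|\delta_k\|). \tag{3.3}$$

**Proof.** Whether or not $\hat y_k$ is accepted, $y_{k+1}=y_k+Z^-(y_k)\delta_k+r$ with $r=O(\alpha_k(\|c_k\|+\|t_k\|^2))$. Since $\|\delta_k\|\sim\alpha_k\|t_k\|$, Lemma 3.4 (b) gives

$$\frac{\|\gamma_k-B_*\delta_k\|}{\|\delta_k\|}\le C\Big(\varepsilon_k+\|t_k\|+\frac{\|c_k\|}{\|t_k\|}\Big).$$

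Then (2.5) and (2.9) give (3.3). As $B_*$ is positive definite, $\|\gamma_k\|^2+\|\delta_k\|^2\le C\gamma_k^\top\delta_k$ for these indices when $k$ is large. Since $\varepsilon_k\to0$, (2.10) eventually holds. □

To sum the errors (3.3), we need a linear decrease at the good iterations.

**Lemma 3.7.** *Under the hypotheses of Theorem 3.2, for every $\Gamma$ there is $\zeta\in(0,1)$ such that every large $\Gamma$-good index satisfies $\tau_k=1$, $\Delta_k\ge\pi_k/C$ and $\Phi_{k+1}\le\zeta\Phi_k$.*

**Proof.** The first two claims follow from (2.5) and (2.6). We also have $\|d_k\|^2=O(\pi_k)$, so for $\alpha\in(0,1]$,

$$c(y_k+\alpha d_k)=(1-\alpha)c_k+O(\alpha^2\pi_k).$$

Write $\Theta_\sigma=\ell(\cdot,\lambda_k)-\lambda_k^\top c+\sigma\|c\|$, and apply Lemma 3.4 (c) with $u=\alpha u_k$ and $r=-\alpha A^-(y_k)c_k$. This gives

$$\Theta_\sigma(y_k+\alpha d_k)\le\Theta_\sigma(y_k)-\alpha\Delta_k+C\alpha(\alpha+\varepsilon_k)\pi_k.$$

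For large $k$, (2.7) therefore holds along $d_k$ for all step-sizes below a fixed positive number. Hence $\alpha_k$ is bounded away from zero, and $\Phi_{k+1}\le\Phi_k-\pi_k/C$. We conclude with $\pi_k\sim\Phi_k$. □

**Lemma 3.8.** *Under the hypotheses of Theorem 3.2, $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. If $\mathcal K$ is infinite, then*

$$(B_k-B_*)u_k=o(\|u_k\|),\qquad k\in\mathcal K. \tag{3.4}$$

**Proof.** There is nothing to prove if $\mathcal K$ is finite. Otherwise, write $\mathcal K=\{k_1<k_2<\cdots\}$. By (3.3), the hypothesis of Lemma 2.2 (ii) holds; the finitely many early pairs affect only the constant.

At least half of $k_1,\dots,k_j$ are thus $\Gamma$-good. Lemma 3.7 and the eventual monotonicity of $\Phi_k$ give $\Phi_{k_{j+1}}\le C\zeta^{j/2}$. Since $\varepsilon_k^2=O(\Phi_k)$, the series $\sum_j\varepsilon_{k_j}^{1/4}$ converges. The result follows from (3.3) and Lemma 2.1 (ii). □

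By Lemma 2.2 (i), all iterations are now good for a single $\Gamma$. For large $k$, we therefore have

$$\tau_k=1,\qquad \|t_k\|\sim\|u_k\|\sim\|g_k\|,\qquad \Delta_k\ge\pi_k/C. \tag{3.5}$$

When $g_k\ne0$, we also have $\|q_k\|\sim\nu_k\sim\|g_k\|$ and $w_k=O(1)$.

By Lemma 3.6, a large index belongs to $\mathcal K$ exactly when (2.9) holds. Hence

$$c_k=O(\|g_k\|^{5/4})\ \text{ for }k\in\mathcal K,\qquad g_k=O(\|c_k\|^{4/5})\ \text{ for large }k\notin\mathcal K. \tag{3.6}$$

### 3.3 Admissibility of the ideal step

We first check that the shift does not destroy the Dennis–Moré property on $\mathcal K$.

**Lemma 3.9.** *Let the hypotheses of Theorem 3.2 hold and let $\mathcal K$ be infinite. As $k\to\infty$ in $\mathcal K$, we have $\bar\eta_k\to0$ and*

$$g_k+B_*u_k=o(\|g_k\|). \tag{3.7}$$

*Under Rule B, we also have, for large $k\in\mathcal K$,*

$$\kappa_k\nu_k^2=q_k^\top B_*q_k+O(\varepsilon_k\|g_k\|^2). \tag{3.8}$$

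**Proof.** By (3.6), $\eta_k\to0$ on $\mathcal K$. The index $j$ of Rule A belongs to $\mathcal K$ and tends to infinity with $k$. Hence $\bar\eta_k\to0$ and $\rho_k\to0$ under both rules.

Under Rule B, Lemma 3.4 (c) shows that the number (2.3) equals $q_k^\top B_*q_k/\nu_k^2+O(\varepsilon_k)$. Since $q_k$ is parallel to $u_k$, this tends to 1 by (3.4). The projection is therefore eventually inactive, which gives (3.8).

Thus $\kappa_k\to1$ under both rules. By (2.2), $B_ku_k=-g_k+o(\|g_k\|)$, and (3.7) follows from (3.4). □

**Lemma 3.10.** *Under the hypotheses of Theorem 3.2, the step is ideal for all large $k$.*

**Proof.** For large $k$, (3.5) and Lemma 3.4 (d) show that $\hat y_k$ is defined and belongs to $\Omega$. They also give $\hat y_k-x_{k+1}=O(\pi_k)$ and $c(\hat y_k)=O(\varepsilon_k\pi_k)$. By Lemma 3.4 (c),

$$\Theta_\sigma(\hat y_k)=\ell(\hat y_k,\lambda_k)+O(\varepsilon_k\pi_k)=\Theta_\sigma(y_k)-\Delta_k+\tfrac12u_k^\top B_*u_k+o(\pi_k).$$

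For $k\in\mathcal K$, (3.7) and (2.6) give

$$u_k^\top B_*u_k=-g_k^\top u_k+o(\pi_k)\le\Delta_k+o(\pi_k).$$

For $k\notin\mathcal K$, (3.6) gives $u_k^\top B_*u_k=O(\|c_k\|^{8/5})=o(\pi_k)$.

In both cases, $\Theta_\sigma(\hat y_k)\le\Theta_\sigma(y_k)-\frac12\Delta_k+o(\pi_k)$. Since $\omega<1/2$ and $\Delta_k\ge\pi_k/C$, the point $\hat y_k$ is eventually accepted. □

This proves point (ii). For large $k$ we now have $\delta_k=u_k$ and $\varepsilon_k\|g_k\|\le\pi_k$. Lemma 3.4 (b) and (d) then give

$$g_{k+1}=g_k+B_*u_k+O(\pi_k),\qquad c_{k+1}=O(\varepsilon_k^p\pi_k). \tag{3.9}$$

### 3.4 The q-superlinear convergence

The next lemma explains the choice of $w_k$. Along this vector, the next reduced gradient is known in advance up to a controlled error.

**Lemma 3.11.** *Let the hypotheses of Theorem 3.2 hold and let $\mathcal K$ be infinite. Then, for large $k\in\mathcal K$,*

$$w_k^\top g_{k+1}=\rho_k\nu_k+O(\bar\eta_k\|g_k\|). \tag{3.10}$$

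**Proof.** Recall that $\pi_k=\eta_k\|g_k\|\le\bar\eta_k\|g_k\|$. By (3.9), it suffices to prove the estimate for $w_k^\top(g_k+B_*u_k)$.

Under Rule A, $g_k+B_ku_k=\rho_k\nu_kB_kw_k$ and $w_k^\top B_kw_k=1$. By the symmetry of $B_k$ and $B_*$,

$$w_k^\top(g_k+B_*u_k)=\rho_k\nu_k-u_k^\top(B_k-B_*)w_k.$$

The secant equation $B_k\delta_j=\gamma_j$ and (3.9) at iteration $j$ give

$$(B_k-B_*)w_k=\frac{\gamma_j-B_*\delta_j}{(\gamma_j^\top\delta_j)^{1/2}}=O\Big(\frac{\pi_j}{\|g_j\|}\Big)=O(\eta_j).$$

As $u_k=O(\|g_k\|)$ and $\eta_j\le\bar\eta_k$, the estimate follows.

Under Rule B, $w_k^\top g_k=\nu_k$, and (3.8) gives

$$w_k^\top B_*u_k=-(1-\rho_k)\frac{q_k^\top B_*q_k}{\kappa_k\nu_k}=-(1-\rho_k)\nu_k+O(\pi_k).$$

Adding the two terms completes the proof. □

We deduce that cancellations occur only finitely often. After the last one, an iteration with an update is eventually always followed by another.

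**Lemma 3.12.** *Let the hypotheses of Theorem 3.2 hold and let $\mathcal K$ be infinite. Then $\{M_k\}$ is bounded, and every large $k$ belongs to $\mathcal K$ and satisfies*

$$\|g_{k+1}\|\ge\pi_k, \tag{3.11}$$

$$\|c_{k+1}\|\le C\varepsilon_k^p\|g_{k+1}\|\le C\|g_{k+1}\|^{1+p/2}. \tag{3.12}$$

**Proof.** Suppose that $M_k\to\infty$. Since $\bar\eta_k\to0$ on $\mathcal K$, (2.2) gives $\rho_k/\bar\eta_k\to\infty$ on $\mathcal K$. By (3.10), $w_k=O(1)$ and $\nu_k\sim\|g_k\|$, we obtain

$$\frac{\|g_{k+1}\|}{\pi_k}\ge\frac{\|g_{k+1}\|}{\bar\eta_k\|g_k\|}\to\infty,\qquad k\in\mathcal K.$$

By (2.12), the counter then increases only finitely often, a contradiction. So $\{M_k\}$ is bounded, and (2.12) shows that (3.11) holds for all large $k\in\mathcal K$.

For such $k$, we have $\varepsilon_k^2\le2\pi_k\le2\|g_{k+1}\|$, and (3.12) follows from (3.9). In particular $c_{k+1}=O(\|g_{k+1}\|^{3/2})$.

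By (3.5), the right-hand side of (2.9) at iteration $k+1$ is at least $\|g_{k+1}\|^{5/4}/C$. Hence (2.9) holds at $k+1$ for every large $k\in\mathcal K$, and $k+1\in\mathcal K$ by Lemma 3.6. By induction, $\mathcal K$ contains all large indices. □

The counter is obviously bounded when $\mathcal K$ is finite, so point (i) is proved. Points (iii) and (iv) come next.

**Lemma 3.13.** *Under the hypotheses of Theorem 3.2, $e_{k+1}=o(e_k)$ and $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

**Proof.** 1) Suppose that $\mathcal K$ is infinite. By Lemma 3.12, it contains all large indices. By (3.6), $e_k\sim\|g_k\|$ and $\pi_k=o(e_k)$. Then (3.7) and (3.9) give $\varepsilon_{k+1}=o(e_k)$, which is the first claim.

Next, $y_{k+1}-x_{k+1}=O(\|c(x_{k+1})\|)$. The vector $c(x_{k+1})$ is $O(\|x_{k+1}-x_*\|)$. It is also $O(\pi_k)$, and hence $O(e_{k+1})$ by (3.11). Therefore $\|x_{k+1}-x_*\|\sim e_{k+1}$, and the second claim follows from the first.

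2) Suppose that $\mathcal K$ is finite. By (3.6) and Lemma 3.4 (d), for large $k$,

$$e_k=O(\|c_k\|^{4/5}),\qquad \pi_k\sim\|c_k\|\sim\|c(x_{k+1})\|.$$

Applying the first estimate at $k+1$ and using (3.9), we get

$$e_{k+1}=O\big((e_k^p\|c_k\|)^{4/5}\big). \tag{3.13}$$

Since $c_k=O(e_k)$, this gives $e_{k+1}=O(e_k^{8/5})$. It also gives $e_{k+1}=O(\|c_k\|^{36/25})=o(\|c_k\|)$. Consequently,

$$\|x_{k+2}-x_*\|=O(e_{k+1})=o(\|c(x_{k+1})\|)=o(\|x_{k+1}-x_*\|).\qquad\square$$

### 3.5 The order of convergence with Rule B

Under Rule B, the steps behave like those of the BFGS method with exact line-searches on a quadratic function, up to errors of order $\pi_k$. They are therefore nearly conjugate as long as they are much longer than $\pi_k$. This cannot last for $\bar n+1$ steps. The following lemma makes this precise and completes the proof of Theorem 3.2.

**Lemma 3.14.** *Under the hypotheses of Theorem 3.2, point (v) holds.*

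**Proof.** 1) Suppose that $\mathcal K$ is finite. Since $e_{k+\bar n}=O(e_{k+1})$, it suffices to bound $e_{k+1}$. We have $c_k=O(e_k)$, and $c_k=O(e_{k-1}^2)$ by (3.9). Then (3.13) gives

$$e_{k+1}=O\big(e_k^{4/5}\|c_k\|^{1/5}\|c_k\|^{3/5}\big)=O(e_ke_{k-1}^{6/5}).$$

If $p=2$, it gives $e_{k+1}=O(e_k^{12/5})$.

2) Suppose that $\mathcal K$ is infinite, and set $s_j=\|\delta_j\|$. For large $j$, the matrix is updated, $s_j\sim e_j$, and $s_{j+1}\le s_j$ by Lemma 3.13.

Fix a large $k$. By Lemma 3.5, $\pi_j\le C\pi_k$ for all $j\ge k$. Since $\{M_j\}$ is bounded, $\rho_j\nu_j=O(\pi_j)$. Moreover, $\delta_j$ is parallel to $w_j$, and $\|w_j\|\sim1$. Thus (3.9), (3.10) and (2.2) give, for $j\ge k$,

$$\gamma_j=B_*\delta_j+O(\pi_k),\qquad \delta_j^\top g_{j+1}=O(\pi_ks_j),\qquad B_j\delta_j=-\beta_jg_j, \tag{3.14}$$

with $\beta_j\in[1/4,2]$.

We claim that, for $k\le i<j\le k+\bar n$,

$$\delta_i^\top g_j=O(\pi_ks_i),\qquad B_j\delta_i-\gamma_i=O(\pi_ks_i/s_j). \tag{3.15}$$

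For $j=i+1$, this follows from (3.14) and the secant equation. Suppose that (3.15) holds for some $j>i$. Then $\delta_j^\top B_j\delta_i=-\beta_jg_j^\top\delta_i=O(\pi_ks_i)$, and

$$\delta_j^\top B_*\delta_i=\delta_j^\top\gamma_i+O(\pi_ks_j)=\delta_j^\top B_j\delta_i+O(\pi_ks_i)=O(\pi_ks_i). \tag{3.16}$$

By (3.14), we also get $\gamma_j^\top\delta_i=O(\pi_ks_i)$. As $g_{j+1}=g_j+\gamma_j$, the first estimate of (3.15) holds for $j+1$.

For the second, note that $B_j\delta_j$ and $\gamma_j$ are $O(s_j)$, while both denominators in (2.11) are $\sim s_j^2$. Hence

$$(B_{j+1}-B_j)\delta_i=-\frac{\delta_j^\top B_j\delta_i}{\delta_j^\top B_j\delta_j}B_j\delta_j+\frac{\gamma_j^\top\delta_i}{\gamma_j^\top\delta_j}\gamma_j=O(\pi_ks_i/s_j).$$

Since $s_{j+1}\le s_j$, the second estimate holds for $j+1$. The induction has at most $\bar n$ steps, so its constants are independent of $k$. Thus (3.15) and (3.16) hold for all the stated pairs.

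Normalize $\delta_k,\dots,\delta_{k+\bar n}$ for the scalar product defined by $B_*$. These are $\bar n+1$ vectors in $\mathbb R^{\bar n}$, so their Gram matrix is singular. It has a unit diagonal and cannot be strictly diagonally dominant. Some entry with $i<j$ therefore has modulus at least $1/\bar n$. By (3.16),

$$1/\bar n\le C\pi_k/s_j\le C\pi_k/s_{k+\bar n}.$$

This proves that $e_{k+\bar n}=O(\pi_k)$. Finally, (3.12) at iteration $k-1$ gives $\pi_k=O(e_ke_{k-1})$, and it gives $\pi_k=O(e_k^2)$ when $p=2$. □

### 3.6 Failure of one-step convergence without the shift

The following example is in the spirit of those of Byrd [4] and Yuan [18]. It also accounts for the BFGS updates and the search.

**Proposition 3.15.** *There is an analytic problem with $n=2$ and $m=1$, satisfying Assumptions 3.1, on which the algorithm of [12] generates iterates with $y_k\to x_*$ and $\limsup e_{k+1}/e_k=1/\sqrt2$. One can take $B_1=B_*$ and $y_1$ arbitrarily close to $x_*$. The same holds for Rule A with $p=1$ if $\rho_k$ is replaced by $0$.*

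**Proof.** On $\Omega=\{(a,b):b<1\}$, let

$$f(a,b)=\int_0^a(s-b)(1+s+s^2)\,ds,\qquad c(a,b)=\frac b{1-b},$$

with $Z^-=(1,0)^\top$ and $A^-=(0,(1-b)^2)^\top$. Then $g(a,b)=(a-b)(1+a+a^2)$. Assumptions 3.1 hold at $x_*=0$, with $\lambda_*=0$ and $B_*=1$.

When $B_k=1$, the iteration (1.2) maps $(a,b)$ to $(a-g(a,b),b^2)$. For $\xi\in(0,1)$, we have $g(\xi,\xi)=0$ and $g(\xi,\xi^2)=\xi-\xi^4$. Therefore

$$(\xi,\xi)\mapsto(\xi,\xi^2)\mapsto(\xi^4,\xi^4).$$

We check that both algorithms follow this cycle when $\xi$ is small. In both, $\sigma_k\ge\bar\sigma$, and the estimates below are uniform for such values. In our algorithm, $\tau_k=1$ for small $\xi$.

At $(\xi,\xi)$, the decrease of $\Theta_{\sigma_k}$ and the number $\Delta_k$ are both $\sigma_k\xi(1+O(\xi))$. The step is thus accepted. Since $g_k=0$ and $c_k\neq0$, the update criterion of either algorithm fails, and the matrix is unchanged.

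At $(\xi,\xi^2)$, the decrease is $(\frac12+\sigma_k)\xi^2(1+O(\xi))$, while $\Delta_k=(1+\sigma_k)\xi^2(1+O(\xi))$. The step is accepted because the constant in the descent condition is less than $1/2$. The new reduced gradient is zero, so the curvature condition of [12] holds and its search stops there. Moreover $\gamma_k=\delta_k=-g_k$, so $B_{k+1}=1$ whether or not an update is made.

Starting from $y_1=(\xi,\xi)$ and $B_1=1$, the cycle therefore repeats with $\xi^4$ in place of $\xi$. The error ratio of its first step is $((1+\xi^2)/2)^{1/2}$, which tends to $1/\sqrt2$. The ratio of its second step tends to zero. □
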